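# FINITE LENGTH AND RATE 1/n FOR NONEXPANSIVE ITERATIONS IN AN INFINITE-DIMENSIONAL UNIFORMLY CONVEX SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an infinite-dimensional, uniformly convex and uniformly smooth Banach space with the following property. If two nonexpansive self-mappings of a closed convex set with nonempty interior have a common fixed point, then the usual two-step iterations with constant parameters have finite length. No compactness is assumed. For mappings of the whole space, the length is at most a constant times the initial distance to the common fixed point set, and the constant does not depend on the mappings. In particular, the Krasnoselskii–Mann residuals of such mappings are uniformly $O(1/n)$. We also prove that no equivalent norm on $\ell_p$ or $L_p$, $1<p<\infty$, improves the classical uniform rate $n^{-1/2}$.

*2020 AMS Subject Classification:* 47H09, 47J26, 46B03, 46B28.

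*Keywords and phrases:* Common fixed point; nonexpansive mapping; finite length; rate of convergence; approximation property.

## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. A mapping $T\colon C\to E$ is nonexpansive when $\|Tx-Ty\|\le\|x-y\|$ on $C$. For self-mappings $S,T$ of $C$, we write $F$ for their set of common fixed points.

Shahzad and Al-Dubiban [23] approximated points of $F$ by the scheme
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nTx_n. \tag{1.1}$$
Jhade and Saluja [16], looking for a faster process, considered
$$x_{n+1}=(1-\alpha_n)Tx_n+\alpha_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nTx_n. \tag{1.2}$$
For $T=I$ this is the Krasnoselskii–Mann iteration, and for $S=T$ it is the process of Agarwal, O'Regan and Sahu [1]. In [16], strong convergence in uniformly convex spaces is obtained from semi-compactness or from an error bound called Condition (B). Speed is discussed there only for strict contractions.

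For general nonexpansive mappings there are two known obstacles. First, Genel and L. Lindenstrauss's example [14] shows that Krasnoselskii–Mann iterates in $\ell_2$ need not converge strongly; see [4] for a recent construction. Second, the residuals may decrease slowly. Baillon and Bruck [3] proved the bound $O(n^{-1/2})$ in all normed spaces, Cominetti, Soto and Vaisman [10] extended it to variable parameters, and Bravo and Cominetti [7] showed that its constant is optimal. The order $1/n$ can be reached by changing to an anchored iteration [22].

REMARK 1.1. Compactness does not remove the second obstacle. Small rotations of the Euclidean plane already rule out a uniform rate better than $n^{-1/2}$, as well as a uniform bound for $\sum\|x_{n+1}-x_n\|$.

Our aim is to remove both obstacles through the geometry of the space. We construct an infinite-dimensional, uniformly convex and uniformly smooth space $E$ (Theorem 3.11) with the following property. For all nonexpansive $S,T\colon E\to E$ with $F\ne\emptyset$ and constant parameters $\alpha,\beta\in(0,1)$, both schemes satisfy
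$$\sum_{n\ge1}\|x_{n+1}-x_n\|\le K\,d(x_1,F),\qquad \|x_{n+1}-x_n\|\le \frac{K\,d(x_1,F)}{n},$$
where $K$ depends only on $\alpha,\beta$ (Theorem 3.8). The length is also finite for self-mappings of any closed convex set with nonempty interior. These results follow from a reverse triangle inequality for orbits (Theorem 3.7). We know of no earlier infinite-dimensional space with such bounds, and we show that renorming $\ell_p$ or $L_p$, $1<p<\infty$, cannot produce one (Theorem 3.12).

The construction combines the trace method of Enflo [13] and Davie [11] with the convex extension formula of [2]. It gives a uniform, infinite-dimensional counterpart of the finite-dimensional spaces without nontrivial norm-one projections of Bosznay and Garay [6]; see also Kobos [18].

## 2. Preliminaries

A *plane* is a two-dimensional linear subspace, and a *linear contraction* is a linear operator of norm at most one. Balls $B(z,r)$ are closed. We write $a\lesssim b$ for $a\le Kb$, with a constant $K$ that does not depend on the mappings or points involved.

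DEFINITION 2.1. Let $0<\gamma\le1$. The set $C$ is *$\gamma$-thick* if it has nonempty interior and $C\cap B(z,r)$ contains a ball of radius $\gamma r$ whenever $z\in C$ and $0<r\le\operatorname{diam}C$.

The whole space is $1$-thick. A bounded $C$ containing a ball of radius $\rho$ is $(\rho/\operatorname{diam}C)$-thick, as one sees by shrinking $C$ towards $z$.

DEFINITION 2.2. Let $E$ be separable and infinite-dimensional, with modulus of convexity $\delta(t)\ge ct^q$ for some $c>0$ and $q\ge2$. We call $E$ *rigid* if the following hold.

- **(R1)** There is $K_1$ such that $\|I-A\|\le K_1\|(I-A)|_L\|$ for every linear contraction $A$ on $E$ and every plane $L$.
- **(R2)** $\sup_{\|A\|\le1}\|A^{2n}(A^2-I)\|\to0$ as $n\to\infty$.

REMARK 2.3. We use the following standard facts.

1. Every plane has an Auerbach basis, that is, unit vectors $e_1,e_2$ with $\|se_1+te_2\|\ge\max(|s|,|t|)$.
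2. In a strictly convex space, a nonexpansive mapping on a convex set has a convex fixed point set.
3. For nonexpansive $R\colon C\to C$ and $\lambda>0$, the equation $(1+\lambda)J_\lambda y=y+\lambda RJ_\lambda y$ defines a nonexpansive resolvent $J_\lambda\colon C\to C$. It satisfies
$$\lambda\|J_\lambda y-RJ_\lambda y\|=\|y-J_\lambda y\|\le\lambda\|y-Ry\|. \tag{2.1}$$
4. Let $\widetilde E$ be the ultrapower along a free ultrafilter on $\mathbb N$ [15]. It inherits uniform convexity and uniform smoothness. Maps that are uniformly continuous on bounded sets extend to $\widetilde E$, and we keep their names.

The following lemmas are known. The first is a quantitative form of a result of Bruck.

LEMMA 2.4. (see [8]) *Suppose $\delta(t)\ge ct^q$. For each $m$ there are $K$ and $\theta\in(0,1/2]$ with the following property. Let $R\colon C\to E$ be nonexpansive, and let $y_0,\dots,y_m\in C$ satisfy*
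$$\|y_i-y_j\|\le\Delta,\qquad \|y_i-y_j\|-\|Ry_i-Ry_j\|\le\kappa\Delta .$$
*Then $\|R(\sum\lambda_iy_i)-\sum\lambda_iRy_i\|\le K\kappa^\theta\Delta$ for every convex combination.*

*Proof.* We may take $\kappa\le1$. For $m=1$, let $y=(1-\lambda)y_0+\lambda y_1$ and $\ell=\|y_1-y_0\|$. The vectors $a=(Ry-Ry_0)/\lambda$ and $b=(Ry_1-Ry)/(1-\lambda)$ have norm at most $\ell$, so
$$\kappa\Delta\ge\ell-\|\lambda a+(1-\lambda)b\|\ge2\lambda(1-\lambda)\,\ell\,\delta(\|a-b\|/\ell).$$
The error equals $\lambda(1-\lambda)\|a-b\|$, which is therefore $\lesssim\kappa^{1/q}\Delta$.

For general $m$, the points $(1-\lambda_m)y_i+\lambda_my_m$, $i<m$, then satisfy the hypothesis with $O(\kappa^{1/q})$ in place of $\kappa$. Induction finishes the proof. ∎

LEMMA 2.5. (see [5, Chapter 6]) *A Lipschitz map from an open subset of a separable Banach space into a reflexive space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.*

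LEMMA 2.6. (see [17]) *If $B$ is a linear contraction whose complex spectrum meets the unit circle at most in $1$, then $\|B^{n+1}-B^n\|\to0$.*

LEMMA 2.7. (see [2]) *Let $X$ be a Banach space in which $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+K\|y\|^2$. Let $D\subset X$, $f\colon D\to\mathbb R$ and $G\colon D\to X^*$ satisfy*
$$f(x')-f(x)-G(x)(x'-x)\ge c\|G(x')-G(x)\|^2\qquad(x,x'\in D)$$
*for some $c>0$. Then there is a convex function $\Psi$ on $X$ with Lipschitz derivative such that $\Psi=f$ and $d\Psi=G$ on $D$.*

*Proof.* Put $l_x=f(x)+G(x)(\cdot-x)$ and $g=\inf_{x\in D}\big(l_x+\|\cdot-x\|^2/(4c)\big)$. The hypothesis gives $l_x\le g$ for all $x\in D$. The inequality $g(y+h)+g(y-h)-2g(y)\le K\|h\|^2/(4c)$ passes to the convex envelope $\Psi$ of $g$. Hence $d\Psi$ is Lipschitz [2, Proposition 4.5]. Finally, $l_x\le\Psi\le l_x+\|\cdot-x\|^2/(4c)$ for $x\in D$. ∎

## 3. Main results

Through Theorem 3.8, $E$ is rigid and $C$ has nonempty interior. The existence of a rigid space is proved afterwards.

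LEMMA 3.1. *Let $R\colon C\to E$ be nonexpansive, and suppose $\xi(t)=z+\sum_{i=1}^mt_iv_i\in C$ for $t\in[0,1]^m$. Then there is a linear contraction $A$ on $E$ such that, for each $i$, $Av_i$ is the mean of $R\circ\xi$ over the face $t_i=1$ minus its mean over the face $t_i=0$.*

*Proof.* First let the box lie in the interior of $C$. By Lemma 2.5 and Fubini's theorem, after an arbitrarily small translation $R$ is Gâteaux differentiable at $\xi(t)$ for almost every $t$. Then $A=\int dR(\xi(t))\,dt$ works for the translated box. In general, shrink the box slightly towards an interior point. Take a weak operator cluster point as the shrinking and the translation tend to zero. ∎

LEMMA 3.2. *Let $R\colon C\to C$ be nonexpansive and $y_i=R^iy_0$. If $y_0,\dots,y_m$ satisfy the hypotheses of Lemma 2.4, then some linear contraction $A$ satisfies*
$$\|A^i(y_1-y_0)-(y_{i+1}-y_i)\|\lesssim\kappa^\theta\Delta\qquad(0\le i\le m).$$
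*The constant depends only on $E$ and $m$.*

*Proof.* Put $v_i=y_{i+1}-y_i$. The points $y_0+\sum_{i<m}t_iv_i$ with $1-(i+1)/m\le t_i\le1-i/m$ form a box in the convex hull of $y_0,\dots,y_m$. By Lemma 2.4, on this box $R$ differs from $y_1+\sum_{i<m}t_iv_{i+1}$ by $O(\kappa^\theta\Delta)$. Lemma 3.1 gives $\|Av_i-v_{i+1}\|\lesssim\kappa^\theta\Delta$ for $i<m$, and we iterate. ∎

Now let $V\colon C\to C$ be nonexpansive, and put
$$x_k=V^kx_0,\qquad \nabla_hx_k=x_{k+h}-x_k,\qquad s_k=\|x_{k+1}-x_k\|.$$
For fixed $h$, the numbers $\|\nabla_hx_k\|$ are nonincreasing in $k$. We assume that, for some $M\ge1$,
$$s_k\le M\|x_{k+2}-x_k\|\qquad(k\ge0). \tag{3.1}$$
Implicit constants may depend on $M$.

LEMMA 3.3. *If (3.1) holds, then $\operatorname{diam}\{x_0,\dots,x_h\}\lesssim\|x_h-x_0\|$ for every $h$.*

*Proof.* Let $h\ge2$. The diameter is $\Delta=\max_{k\le h}\|x_k-x_0\|$, and we may assume $\Delta>0$. Write $\|x_h-x_0\|=\kappa\Delta$.

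There is an even index $2k\le h$ with $\|x_{2k}-x_0\|\ge\Delta/(2M)$. Indeed, if $s_0>\Delta/2$, take $k=1$. Otherwise, take a maximizing index or its predecessor.

Fix an integer $r\ge8M$. By (R2), choose $N$ such that $\|A^{2N}(A^2-I)\|\le1/(4r)$ for all linear contractions $A$. Put $m=2N+2r$. We may assume $\kappa\le1/m$.

Since $\|\nabla_hx_j\|\le\kappa\Delta$ for all $j$, the points $y_i=x_{ik}$, $i\le m$, have diameter at most $2\Delta$. For the same reason,
$$\|\nabla_lx_{j+k}\|\ge\|\nabla_lx_{j+h}\|\ge\|\nabla_lx_j\|-2\kappa\Delta\qquad(j,l\ge0).$$
Thus Lemma 3.2 applies to $V^k$. The vectors $z_i=y_{2i+2}-y_{2i}$ satisfy $z_i=A^{2i}z_0+O(\kappa^\theta\Delta)$ for $i<N+r$. Also $\|z_N\|\ge\|z_0\|-4N\kappa\Delta$. Hence
$$2\Delta\ge\Big\|\sum_{i<r}z_{N+i}\Big\|\ge\tfrac34r\|z_0\|-O(\kappa^\theta\Delta)\ge3\Delta-O(\kappa^\theta\Delta).$$
This bounds $\kappa$ from below. ∎

LEMMA 3.4. *If (3.1) holds and $s_{n-1}\ge s_0/2$, then $ns_0\lesssim\|x_n-x_0\|$.*

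*Proof.* Rescale so that $s_0=1$. Then $\|\nabla_hx_k\|\le h$ for all $h,k$. Choose $N\ge1$ with $\|A^{2N}(A^2-I)\|\le1/4$ for all linear contractions, and put $m=2N+5$.

Let $g=2h\le n$. We apply Lemma 3.2 to $V^h$ at $x_k$, with $\Delta=mh$ and
$$\kappa_k=\frac1{mh}\sum_{l=1}^m\big(\|\nabla_{lh}x_k\|-\|\nabla_{lh}x_{k+mh}\|\big).$$
Up to errors $O(g\kappa_k^\theta)$, the vector $\nabla_g^2x_k$ equals $u=(A^2-I)(A+I)\nabla_hx_k$, and $\nabla_g^3x_{k+Ng}$ equals $A^{2N}(A^2-I)u$. Thus
$$\|\nabla_g^3x_{k+Ng}\|\le\tfrac14\|\nabla_g^2x_k\|+O(g\kappa_k^\theta). \tag{3.2}$$
Telescoping gives $\sum_k\kappa_k\le m^2h$. By concavity, $n^{-1}\sum_{k<n}\kappa_k^\theta\lesssim(g/n)^\theta$.

Put $w(g)=(ng)^{-1}\sum_{k<n}\|\nabla_g^2x_k\|$. Take norms in the identity
$$4\nabla_g^2x_k=\nabla_{2g}^2x_k-3\nabla_g^3x_k-\nabla_g^3x_{k+g}$$
and average over $k<n$. Third differences with index below $Ng$ have norm at most $4g$, and (3.2) applies to the others. We obtain
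$$3w(g)\le2w(2g)+O\big((g/n)^\theta\big).$$
Always $w\le2$, and $\frac23\,2^\theta<1$. Downward induction therefore gives $w(g)\lesssim(g/n)^\theta$ for the powers of two $g\in[2,n]$.

Now put $b(g)=(ng)^{-1}\sum_{k<n}\|\nabla_gx_k\|$. By (3.1), $b(2)\ge1/(4M)$. Since $\nabla_{2g}=2\nabla_g+\nabla_g^2$, we have $b(2g)\ge b(g)-w(g)/2$. So there is a constant $c\in(0,1]$ such that $b(g)\ge1/(8M)$ for all powers of two $g\in[2,cn]$.

If $cn\ge2$, the largest such $g$ satisfies $\|x_g-x_0\|\ge gb(g)\gtrsim n$. If $cn<2$, then $\|x_1-x_0\|\gtrsim n$. Lemma 3.3 finishes the proof in both cases. ∎

We have not yet used (R1). Call $(a,b,c)$ an *$r$-triangle* if $\|s(b-a)+t(c-a)\|\ge r\max(|s|,|t|)$ for all $s,t$.

LEMMA 3.5. *For $\gamma,\varepsilon\in(0,1]$ there is $\eta>0$ with the following property. Let $C$ be $\gamma$-thick, $z\in C$ and $0<r\le\operatorname{diam}C$. Suppose a nonexpansive $R\colon C\to C$ moves the vertices of an $\varepsilon r$-triangle in $C\cap B(z,4r)$ by at most $\eta r$. Then $\|Ry-y\|\le\varepsilon r$ on $C\cap B(z,r)$.*

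*Proof.* Otherwise take counterexamples $(C_k,R_k)$ with $z=0$, $r=1$ and $\eta\to0$. Their ultraproduct is a nonexpansive self-mapping of a closed convex set $\widetilde C$ that contains a ball $B(o,\gamma)$. Its fixed point set $D$ is closed and convex, contains a nondegenerate triangle, and differs from $\widetilde C$.

Let $e_1,e_2$ be an Auerbach basis of a plane, and let $\Sigma=\{se_1+te_2:|s|,|t|\le1\}$. We claim that
$$u+\rho\Sigma\subset D,\quad u+b+\rho\Sigma\subset\widetilde C\quad\Longrightarrow\quad d(u+b,D)\le4K_1\|b\|^2/\rho. \tag{3.3}$$

Let $J$ be the ultraproduct of resolvents of the $R_k$ whose parameters tend to infinity along the ultrafilter. By (2.1), if they do so slowly enough, then $J$ fixes the vertices of $u+\rho\Sigma$, hence the whole square. Again by (2.1), $J(\widetilde C)\subset D$. On the box $u+\rho\Sigma+[0,1]b$ we have $\|Jy-y\|\le2\|b\|$.

Let $m_1,m_2,m_3$ be the differences of the means of $J-I$ over opposite faces, for the edges $2\rho e_1,2\rho e_2,b$. Lemma 3.1 and (R1) give
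$$\|m_3\|\le K_1\|b\|\,(\|m_1\|+\|m_2\|)/(2\rho).$$
To justify this in the ultraproduct, first shrink the box into the interior of $\widetilde C$. By separation, its representatives then lie in $C_k$ for almost all $k$. Apply Lemma 3.1 there and pass to the limits. Now $\|m_1\|,\|m_2\|\le4\|b\|$, and $u+b+m_3$ is a mean of points of $D$. This proves (3.3).

Choose a square $u+2\rho\Sigma\subset D$. Apply (3.3) with $b=s(x-u)$, where $x\in B(o,\gamma)$ and $0<s\le1/2$. It shows that a ball of radius $s\gamma$ lies within $O(s^2)$ of $D$. By separation, $D$ has nonempty interior.

Take a three-dimensional affine subspace $G$ through an interior point of $D$ and a point of $(\operatorname{int}\widetilde C)\setminus D$. Smooth points are dense in the relative boundary of $D\cap G$, so one of them, $u_0$, lies in $\operatorname{int}\widetilde C$. Let $f$ be a norm-one functional attaining its maximum over $D$ at $u_0$. It is not constant on $G$, so $f(v)>0$ for some unit vector $v$ parallel to $G$. Take $\Sigma$ parallel to the tangent plane at $u_0$.

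For fixed $t>0$ and small $\rho$, (3.3) applies with $u=u_0-t\rho v$ and $b=2t\rho v$. It yields $t\rho f(v)\le16K_1t^2\rho$, which is false for small $t$. ∎

LEMMA 3.6. *There is $p\ge1$, depending only on $E$ and $\gamma$, with the following property. Let $C$ be $\gamma$-thick with $\operatorname{diam}C\ge1$, and let $a,b,c,x\in C$ have mutual distances at most $1$. Suppose $V$ moves $a,b,c$ by at most $\sigma>0$, and their convex hull contains a two-dimensional disc of radius $\omega>0$. Then for each $\ell\in(0,1]$ there is $y\in C$ with*
$$\|y-x\|\le\ell/4,\qquad\|y-Vy\|\lesssim(\omega\ell)^{-p}\sigma .$$

*Proof.* Put $\varepsilon=\gamma/100$ and take $\eta$ from Lemma 3.5. For $z\in C$ and $0<r\le1$, call $(z,r)$ *$\tau$-slow* if every point of $C\cap B(z,r)$ is within $\varepsilon r$ of a point of $C$ that $V$ moves by at most $\tau$. Let $J_\lambda$ denote the resolvent of $V$.

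Suppose $(z',r')$ is $\tau$-slow, $\|z-z'\|\le r$ and $r/2\le r'\le2r$. By thickness, $C\cap B(z',r')$ contains a $\gamma r'$-triangle. Moving its vertices by at most $\varepsilon r'$, we get an $\varepsilon r$-triangle in $C\cap B(z,4r)$ whose vertices $V$ moves by at most $\tau$. Apply Lemma 3.5 to $J_\lambda$ with $\lambda=\eta r/\tau$. By (2.1), $(z,r)$ is $(\varepsilon\tau/\eta)$-slow.

Now let $z$ be the center of the disc, and put $\lambda=c_0\omega^{1/\theta}/\sigma$ with a small constant $c_0$. By (2.1) and Lemma 2.4, $J_\lambda$ moves each point of the disc by at most $\eta\omega$. By Lemma 3.5 and (2.1), $(z,\omega)$ is $O(\omega^{-1/\theta}\sigma)$-slow.

Using the second paragraph, increase the radius to $1$, change the center to $x$, and decrease the radius to $\ell$. This takes $O(1+\log(1/(\omega\ell)))$ steps, each costing a fixed factor. ∎

THEOREM 3.7. *Let $E$ be rigid, $C$ be $\gamma$-thick and $V\colon C\to C$ be nonexpansive. If the orbit $x_k=V^kx_0$ satisfies (3.1), then*
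$$\sum_{k<n}\|x_{k+1}-x_k\|\le K\|x_n-x_0\|\qquad(n\ge1),$$
*where $K$ depends only on $E$, $\gamma$ and $M$.*

*Proof.* Rescale so that $\operatorname{diam}\{x_0,\dots,x_n\}=1$. By Lemma 3.3, it suffices to bound the length by a constant.

For $j\ge0$, let $a_j$ be the first $k<n$ with $s_k\le2^{-j}$, or $n$ if there is none. Put $\ell_j=\|x_{a_{j+1}}-x_{a_j}\|$. Lemma 3.4 gives
$$\sum_{a_j\le k<a_{j+1}}s_k\le2^{-j}(a_{j+1}-a_j)\lesssim\ell_j. \tag{3.4}$$
So we must bound $\sum\ell_j$.

Let $X_j=\{x_k:a_j\le k\le n\}$. Take a line through two points $a,b$ realizing its diameter, and let $w_j$ be the largest distance from a point of $X_j$ to this line. If $X_j$ is a single point, put $w_j=0$.

Suppose $w_j>0$ is attained at $c$. Then $|s|+|t|\le3\|s(b-a)+t(c-a)\|/w_j$ for all $s,t$. Hence the triangle $abc$ contains a disc of radius $w_j/9$. For $\ell_i>0$, apply Lemma 3.6 with $x=x_{a_i}$, $\ell=\ell_i$ and $\sigma=2^{-j}$. Comparing the orbits of $x$ and $y$ gives
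$$\ell_i\le\ell_i/2+(a_{i+1}-a_i)\|y-Vy\|.$$
By (3.4), $2^{-i}\lesssim\|y-Vy\|\lesssim2^{-j}(w_j\ell_i)^{-p}$. With $\mu=2^{-1/p}$, we therefore have $w_j\ell_i\lesssim\mu^{j-i}$ for all $i,j$.

Choose $j_0\ge0$ with $\mu^{j_0+1}<\max_i\ell_i\mu^i\le\mu^{j_0}$. Then
$$\ell_j\le\mu^{j_0-j},\qquad w_j\lesssim\mu^{j-j_0}\qquad(j\ge0). \tag{3.5}$$
The first inequality bounds $\sum_{j<j_0}\ell_j$. For the remaining terms we claim that
$$\ell_j\le\|x_{a_j}-x_n\|-\|x_{a_{j+1}}-x_n\|+O(w_j+2^{-j}). \tag{3.6}$$

Write $l=a_j$ and $m=a_{j+1}$. For $l\le k\le n$, let $t_k$ be the arclength coordinate of the point of the line nearest to $x_k$. Consecutive $t_k$ differ by at most $2^{-j}+2w_j$. There are three cases.

- If $t_m$ lies between $t_l$ and $t_n$, then (3.6) is immediate.
- If $t_l$ lies between $t_m$ and $t_n$, then $\|x_k-x_l\|\lesssim w_j+2^{-j}$ for some $k\in[m,n]$. By Lemma 3.3, the same bound holds for $\|x_m-x_l\|$.
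- If $t_n$ lies between $t_l$ and $t_m$, then $\|x_k-x_n\|\lesssim w_j+2^{-j}$ for some $k\in[l,m]$. By Lemma 3.3, the same bound holds for $\|x_m-x_n\|$.

Thus (3.6) always holds. Summing it over $j\ge j_0$ and using (3.5) completes the proof. ∎

THEOREM 3.8. *Let $E$ be rigid and $C\subset E$ closed and convex with nonempty interior. Let $S,T\colon C\to C$ be nonexpansive with $F\ne\emptyset$. Define $\{x_n\}$ from $x_1\in C$ by (1.1) or (1.2), with constant parameters $\alpha,\beta\in(0,1)$.*

1. *We have $\sum\|x_{n+1}-x_n\|<\infty$ and $\|x_{n+1}-x_n\|=o(1/n)$, and $\{x_n\}$ converges strongly to a point of $F$.*
2. *If $C$ is $\gamma$-thick, there is $K=K(E,\gamma,\alpha,\beta)$ such that*
$$\sum_{n\ge1}\|x_{n+1}-x_n\|\le K\,d(x_1,F),\qquad\|x_{n+1}-x_n\|\le K\,d(x_1,F)/n.$$
3. *For (1.2) with $T=I$ or $S=T$, these estimates also hold for $\|x_n-Sx_n\|$.*

*Proof.* We have $x_{n+1}=Vx_n$ with $V$ nonexpansive. We first check (3.1).

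For $x\ne y$, let $u,t,v$ be the vectors $x-y$, $Tx-Ty$, $Vx-Vy$ divided by $\|x-y\|$. According to the scheme, $v=(1-\alpha)u+\alpha s$ or $v=(1-\alpha)t+\alpha s$, where $\|s\|\le\|(1-\beta)u+\beta t\|$. If $\|v\|$ is close to $1$, uniform convexity makes $t$ close to $u$, and then $v$ close to $u$. Hence $\|u+v\|\ge1/M$ for some $M=M(E,\alpha,\beta)$. Taking $y=Vx$ gives (3.1).

Since $V$ fixes $F$ pointwise, $\|x_n-x_1\|\le2d(x_1,F)$. Part 2 follows from Theorem 3.7 and the monotonicity of the steps.

For part 1, replace $C$ by $C\cap B(z,r)$, with $z\in F$ and $r$ large. This set is invariant and thick. So the steps are summable and nonincreasing, hence $o(1/n)$, and the limit $x$ is fixed by $V$. The equality $\|Vx-z\|=\|x-z\|$ and strict convexity give $Tx=x$, and then $Sx=x$.

Finally, $\|x_{n+1}-x_n\|$ equals $\alpha\|x_n-Sx_n\|$ when $T=I$. It is at least $(1-\alpha\beta)\|x_n-Sx_n\|$ when $S=T$. ∎

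We now construct a rigid space. Let $H=\ell_2$, with basis $(e_j)_{j\ge0}$. Hilbert norms are written $|\cdot|$. The norm of an $H$-valued $L_4$-space is written $\|\cdot\|_4$; these spaces embed isometrically in scalar $L_4$. The first step adapts Davie's argument [11].

LEMMA 3.9. *There are a closed subspace $Z$ of a separable $H$-valued $L_4$-space, an integer $d$, and bounded operators $u_j\colon H\to Z$, $\pi_j\colon Z\to H$ ($1\le j\le d$) with $\pi_iu_j=\delta_{ij}I$, such that the following holds. For every bounded operator $A$ on $Z$, the operator $\tau(A)=d^{-1}\sum_j\pi_jAu_j$ satisfies*
$$|\langle\tau(A)h,h\rangle-\langle\tau(A)h',h'\rangle|\le\tfrac12\|A\|\qquad(|h|=|h'|=1). \tag{3.7}$$

*Proof.* Let $d$ be a large power of two and $d_k=2^kd$ for $k\ge0$. Let $\Omega_k$ be the discrete cube with $4d_k$ points and uniform probability. Divide its Walsh functions into $d_k$ blocks of four. Independently in each block, permute the functions at random and multiply them by random signs. Call the resulting functions in block $j$
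$$a^0_{k,j},\quad a^1_{k,j},\quad c_{k,2j-1},\quad c_{k,2j}.$$

For $i,i'\in\{0,1\}$, consider the kernels
$$\frac1{d_k}\sum_ja^i_{k,j}(\omega)a^{i'}_{k,j}(\omega')-\frac{\delta_{ii'}}{d_{k+1}}\sum_lc_{k,l}(\omega)c_{k,l}(\omega'),\qquad \frac1{d_{k+1}}\sum_lc_{k,l}(\omega)a^i_{k+1,l}(\omega').$$
Each value is an average of at least $d_k$ independent centered variables bounded by $2$. For the second kernel this holds after conditioning on everything except the signs of the $a^i_{k+1,l}$. By Hoeffding's inequality, a value exceeds $d_k^{-1/3}$ in modulus with probability at most $2\exp(-d_k^{1/3}/8)$. There are $O(d_k^2)$ values at level $k$. So, for large $d$, we can fix a choice in which no value at any level exceeds its bound.

Define isometries of $H$ by $\sigma_ie_j=e_{2j+i}$, $i=0,1$. We work in the $\ell_4$-sum of the spaces $L_4(\Omega_k;H)$. Let $u_{k,j}h$ equal $\sum_ia^i_{k,j}\sigma_i^*h$ on $\Omega_k$, equal $c_{k-1,j}h$ on $\Omega_{k-1}$ if $k\ge1$, and vanish elsewhere. Let $Z$ be the closed span of these vectors. By orthonormality, there are bounded coordinate maps $\pi_{k,j}\colon Z\to H$, biorthogonal to the $u_{k,j}$, with
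$$\sigma_i^*\pi_{k,j}z=\int_{\Omega_k}a^i_{k,j}z,\qquad\pi_{k+1,l}z=\int_{\Omega_k}c_{k,l}z .$$

Put $\tau_k=d_k^{-1}\sum_j\pi_{k,j}Au_{k,j}$. Then
$$(\sigma_i^*\tau_k\sigma_{i'}-\delta_{ii'}\tau_{k+1})h=\int_{\Omega_k}(A\phi_\omega)(\omega)\,d\omega,$$
where
$$\phi_\omega=\frac1{d_k}\sum_ja^i_{k,j}(\omega)u_{k,j}\sigma_{i'}h-\frac{\delta_{ii'}}{d_{k+1}}\sum_lc_{k,l}(\omega)u_{k+1,l}h .$$
This vector is supported on the levels $k-1,k,k+1$, where its values are given by the kernels above. Thus $\|\phi_\omega\|_4\lesssim d_k^{-1/3}|h|$. Evaluation at $\omega$ has norm at most $(4d_k)^{1/4}$. Writing $\Theta(B)=\sum_i\sigma_iB\sigma_i^*$, we get
$$\|\tau_k-\Theta(\tau_{k+1})\|\lesssim d_k^{-1/12}\|A\|.$$

Since $\Theta$ is isometric, for large $d$ we have $\|\tau_0-\Theta^k(\tau_k)\|\le\|A\|/4$ for every $k$. The compression of $\Theta^k(B)$ to $\operatorname{span}\{e_j:j<2^k\}$ is the scalar $\langle Be_0,e_0\rangle$. This proves (3.7), with $u_j=u_{0,j}$ and $\pi_j=\pi_{0,j}$, for finitely supported $h,h'$. The general case follows by density. ∎

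We identify all separable infinite-dimensional Hilbert tensor powers with $H$. Let $\mathcal Mz=|z|z$, taken pointwise, be the Mazur map from $Z$ into the corresponding $L_2$-space.

LEMMA 3.10. *There is an even convex function $\Psi$ on $Z\oplus_4H$, with Lipschitz derivative and $\Psi(0)=0$, whose gradient in the second variable at $(z,0)$ is $(\mathcal Mz)^{\otimes3}$ whenever $\|z\|_4\le2$.*

*Proof.* For $a,b\in H$, put $t=(|a|+|b|)|a-b|$. Then
$$\tfrac12t\le\big||a|a-|b|b\big|\le t,\qquad\big||a|^2a-|b|^2b\big|\lesssim(|a|+|b|)t,$$
$$|b|^4-|a|^4-4|a|^2\langle a,b-a\rangle=(|b|^2-|a|^2)^2+2|a|^2|b-a|^2\gtrsim t^2 .$$
Let $f(z)=\|z\|_4^4$ and $G(z)=(df(z),(\mathcal Mz)^{\otimes3})$. On the ball of radius $2$, integration and Hölder's inequality give
$$f(z')-f(z)-df(z)(z'-z)\gtrsim|\mathcal Mz-\mathcal Mz'|^2\gtrsim\|G(z)-G(z')\|^2 .$$
Apply Lemma 2.7 to the points $(z,0)$ and take the even part. ∎

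The same inequalities give $\|z-z'\|_4^2\le2|\mathcal Mz-\mathcal Mz'|$, so $\mathcal M$ remains injective on $\widetilde Z$.

THEOREM 3.11. *There is a uniformly smooth rigid space $E$ that is isomorphic to a subspace of $L_4$.*

*Proof.* **Step 1: the norm.** Let $X=Z\oplus_4H\oplus_4H\oplus_4H$, and write $x=(z,\pi_ax,\pi_bx,\pi_cx)$. Let $u_a,u_b,u_c$ be the inclusions of the last three summands. Maps on $Z$ act on $X$ through $z$. Let $i$ range over $\{1,\dots,d,a,b,c\}$, and put
$$\pi=(\pi_i)_i,\qquad\pi'=(\pi_i)_{i\ne b},\qquad Q_i(x)=|\pi_ix|^2,\qquad Q=\sum_iQ_i .$$
Choose $f_j\in Z^*$ with $\sup_jf_j(z)=\|z\|_4/4$ for all $z$. Define
$$\Gamma(x)=\langle(\pi'x)^{\otimes11},\pi_bx\rangle+\langle(\pi_bx)^{\otimes3},\pi_cx\rangle,$$
$$q(x)=\sum_j\langle\pi_ax,e_j\rangle^2\big(\langle\pi_ax,e_j\rangle+f_j(x)\big)^2 .$$
These are even continuous polynomials. On $\|x\|_4<2$, their second derivatives in a direction $y$ are bounded below by a fixed negative multiple of $Q(y)$. For $\Gamma$ this holds because it depends only on $\pi x$. For $q$ it follows termwise from $s^2+4st+t^2\ge-3s^2$. Fix $\Lambda>0$ such that $\Gamma+\Lambda Q$ and $q+\Lambda Q$ are convex on that ball.

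Let $\mathcal Q$ consist of the forms $Q_i$ and $|\pi_1x+\pi_ix|^2$. Make a finite list $q_1,\dots,q_s$ that contains first all $B$ and $B+Q_i$ with $B\in\mathcal Q$, and then $q+\Lambda Q$ and all $q+\Lambda Q+Q_i$.

Fix independent $g_1,g_2\in Z^*$, a sequence $(t_l)_{l\ge1}$ dense in $[0,\infty)$, and exponents
$$0<\mu_1<\mu_2<\nu_1<\dots<\nu_s<\nu_{s+1}=1 .$$
Put $\varphi_k(t)=\sum_l2^{-l}(t-t_l)_+^{1+\nu_k}$. Its derivative is $\nu_k$-Hölder. All terms of the derivative are nondecreasing, so it is not $\nu_{k+1}$-Hölder on any subinterval of $[0,\infty)$. For $\|x\|_4<2$, set
$$\Phi(x)=\|x\|_4^4+\eta\Big[\Psi(z,\pi_ax)+\Gamma(x)+\Lambda Q(x)+\sum_{l=1}^2|g_l(x)|^{1+\mu_l}+\sum_{k=1}^s\varphi_k(q_k(x))\Big].$$
The bracket is even and convex and vanishes at $0$. For small $\eta>0$, the set $\{\Phi\le1\}$ is therefore the unit ball of a norm with
$$\|x\|_4\le\|x\|\le\tfrac32\|x\|_4. \tag{3.8}$$
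Let $E=(X,\|\cdot\|)$.

For $x,y$ in the unit ball, Clarkson's inequality gives $\Phi(\frac{x+y}2)\le1-\|\frac{x-y}2\|_4^4$. Since $\Phi$ is Lipschitz there, $E$ has modulus of convexity of power type $4$. The norming functional at a unit vector $x$ is $d\Phi(x)/(d\Phi(x)x)$, and the denominator is at least $1$. This map is uniformly continuous, so $E$ is uniformly smooth.

All these formulas pass to $\widetilde E$. So does the identity $\langle\xi^{\otimes m},\zeta^{\otimes m}\rangle=\langle\xi,\zeta\rangle^m$, so the extended maps are still tensor powers.

In Steps 2–4 we prove the following statement.

$(*)$ *If an ultraproduct $A$ of linear contractions on $E$ fixes a plane of $\widetilde E$ pointwise, then $A=I$.*

By the mean ergodic theorem, the Cesàro means of $A$ converge strongly to a norm-one projection $P$ onto $Y=\ker(I-A)$. Let $W=\ker P$, and let $S_Y$ be the unit sphere of $Y$. By smoothness,
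$$d\Phi(v)w=0\qquad(v\in S_Y,\ w\in W). \tag{3.9}$$
Conversely, a functional vanishing on $W$ attains its norm on $S_Y$. So the real multiples of the functionals $d\Phi(v)$, $v\in S_Y$, form the linear space $W^\perp$.

**Step 2: some $Q_i$ is not constant on $S_Y$.** Suppose all are constant. Then each $\pi_i|_Y$ is zero or a positive multiple of an isometry.

Assume first that $\pi_i|_Y\ne0$ for some $i\ne b$. Then $d\Phi(v)$ is proportional to $\langle\pi_iv,\pi_iP\,\cdot\,\rangle$. As $v$ runs over the unit circle of a plane $L\subset Y$, these functionals span two dimensions. The $b$-component of $d\Phi(v)$ is the sum of three terms:

- $\eta(\pi'v)^{\otimes11}$;
- a homogeneous cubic polynomial in $v$, whose values on $L$ span at most four dimensions;
- a vector in $\pi_1L+\pi_bL$.

Hence the vectors $(\pi'v)^{\otimes11}$, $v\in L$, span at most $2+4+4=10$ dimensions. But $\pi'$ is injective on $L$, so they span $12$. This is a contradiction.

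Thus $\pi'Y=0$. The $c$-component of $d\Phi(v)$ is now $\eta(\pi_bv)^{\otimes3}$. The sum of the cubes of two independent vectors is not a cube, so a linear space consisting of cubes has dimension at most one. Applying this to the $c$-components of $W^\perp$ gives $\dim\pi_bY\le1$. Hence $\pi_bY=0$.

The $a$-component of $d\Phi(v)$ is then $\eta(\mathcal Mv)^{\otimes3}$. The same argument, with the injectivity and homogeneity of $\mathcal M$, gives $\dim Y\le1$. This is again a contradiction.

**Step 3: separating the terms of (3.9).** We show that
$$dB(v)w=0\quad(B\in\mathcal Q),\qquad dq(v)w=0\qquad(v\in Y,\ w\in W). \tag{3.10}$$
We prove by induction on $k$ that either $q_k$ is constant on $S_Y$, or $dq_k(v)w=0$ for all $v\in Y$ and $w\in W$.

Suppose $q_k$ is not constant on $S_Y$. Then $v\mapsto q_k(v/\|v\|)$ has nonzero derivative on a nonempty open cone $O\subset Y$. We may assume that each $g_l$ either vanishes on $Y$ or has no zero in $O$. Through a given $v\in O\cap S_Y$, choose a short $C^1$ curve in $O\cap S_Y$ along which $q_k$ has nonzero derivative.

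Along this curve, every term of (3.9) other than $\eta\varphi_k'(q_k)\,dq_k(\cdot)w$ is $\nu_{k+1}$-Hölder. For the earlier members of the list this follows from the induction hypothesis. If $dq_k(v)w\ne0$, division would show that $\varphi_k'$ is $\nu_{k+1}$-Hölder on an interval. Hence $dq_k(v)w=0$ on $O\cap S_Y$.

For quadratic $q_k$, this extends to $Y$ by linearity. Take $Q_i$ from Step 2. For each $B\in\mathcal Q$, one of $B$ and $B+Q_i$ is nonconstant on $S_Y$. This gives the first part of (3.10).

For the remaining members of the list we then have $dq_k(v)w=dq(v)w$. This is a homogeneous polynomial in $v$, so if it vanishes on $O\cap S_Y$, it vanishes on $Y$. The induction is complete. One of $q+\Lambda Q$ and $q+\Lambda Q+Q_i$ is nonconstant on $S_Y$, which gives the second part of (3.10).

**Step 4: $W=0$.** The map $\pi$ is onto. By (3.10), $\pi Y$ and $\pi W$ are orthogonal complements. Let $\Pi$ be the orthogonal projection onto $\pi Y$, so that $\pi P=\Pi\pi$.

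Again by (3.10), $\Pi$ commutes with the symmetric matrices of the forms in $\mathcal Q$. These generate the full matrix algebra. So $\Pi$ acts in each coordinate as the same orthogonal projection $\Pi_0$ of $\widetilde H$, and $\pi_iPu_i=\Pi_0$.

Apply (3.7) to the compressions to $Z$ of the operators representing a Cesàro mean of $A$. By (3.8), their norms for $\|\cdot\|_4$ are at most $3/2$. Passing to the ultrapower and then to the strong limit, we get
$$|\langle\Pi_0h,h\rangle-\langle\Pi_0h',h'\rangle|\le3/4$$
for all unit $h,h'\in\widetilde H$. Thus $\Pi_0$ is $0$ or $I$. Step 2 excludes $0$, so $\pi P=\pi$ and $\pi W=0$.

Let $w\in W$, represented by vectors $w_n\in Z$. Choose $j_n$ with $f_{j_n}(w_n)\ge\|w_n\|_4/8$. Let $e\in\widetilde H$ be represented by $(e_{j_n})$, and put $v=Pu_ae$. Then $\pi_av=e$ and $\|v\|_4\le3/2$. Choose representatives $v_n$ with $\pi_av_n=e_{j_n}$. By (3.10),
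$$0=dq(v)w=\lim 2\big(1+f_{j_n}(v_n)\big)f_{j_n}(w_n)\ge\|w\|_4/8 .$$
This proves $(*)$.

**Step 5: property (R1).** By $(*)$ there is $\delta_0>0$ such that $\|(I-R)|_L\|\le\delta_0$ implies $\|I-R\|\le1/2$, for all linear contractions $R$ and planes $L$.

Let $A$ be a linear contraction with $\lambda\|(I-A)|_L\|\le\delta_0$, where $\lambda>0$. By (2.1), this implication applies to $R=(I+\lambda(I-A))^{-1}$. Hence $\lambda\|I-A\|=\|R^{-1}-I\|\le1$. So (R1) holds with $K_1=1/\delta_0$. It then holds for ultraproducts of linear contractions as well.

**Step 6: property (R2).** The norms in (R2) are nonincreasing in $n$. So if (R2) fails, some ultraproduct $A$ of linear contractions has $\|A^{2n}(A^2-I)\|\not\to0$. By Lemma 2.6, its spectrum contains a nonreal number of modulus one. This is an approximate eigenvalue, and hence an eigenvalue because $A$ is an ultraproduct.

On the corresponding real plane, some positive powers of $A$ tend to the identity. By (R1), they tend to $I$ in norm. Thus $A$ is a surjective isometry.

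The function $d\Phi(x)x$ is $\nu_1$-Hölder on the unit sphere. So are all terms of $d\Phi$, except the multiples of $\operatorname{sgn}(g_l(x))|g_l(x)|^{\mu_l}g_l$. Hence the norming functional fails to be locally $\mu_2$-Hölder exactly where $g_1=0$. It fails to be locally $\nu_1$-Hölder exactly where $g_1g_2=0$.

A surjective linear isometry preserves these two sets, so $A^*g_l=\pm g_l$ for $l=1,2$. Therefore $A^2$ fixes the unique unit vectors at which $g_1$ and $g_2$ attain their norms. These vectors are independent by smoothness. By $(*)$, $A^2=I$, which contradicts the nonreal eigenvalue. ∎

Finally, we show that a classical space could not have been used. A space has the *uniform approximation property* if there are $\lambda$ and a function $k(n)$ such that every $n$-dimensional subspace is fixed pointwise by an operator of norm at most $\lambda$ and rank at most $k(n)$. This property is an isomorphic invariant, and $\ell_p$ and $L_p$ have it [21].

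THEOREM 3.12. *Let $E$ be an infinite-dimensional superreflexive space with the uniform approximation property. For all $\alpha,\beta\in(0,1)$ and $n\ge1$, there are a linear contraction $S$ and a unit vector $x_1$ such that (1.2), with these constant parameters and $T=I$, satisfies*
$$\|x_n-Sx_n\|\ge\frac1{2\sqrt n}.$$
*The same statement holds with $T=S$.*

*Proof.* We show that every real polynomial $f$ satisfies
$$\sup_{\|A\|\le1}\|f(A)\|\ge|f(e^{i\vartheta})|\qquad(\vartheta\in\mathbb R). \tag{3.11}$$
This inequality is preserved under limits of equivalent norms. Norms that are both uniformly convex and uniformly smooth are dense [12]. So we may assume that the duality map $\mathcal J$ and its inverse are uniformly continuous on bounded sets.

Let $\mathcal T$ be the countable family of maps $E^2\to E$ generated from the two coordinates by rational linear combinations and the operation $\mathcal J^{-1}(\mathcal Jt+\mathcal Jt')$. Write
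$$(a,b)^\vartheta=(a\cos\vartheta+b\sin\vartheta,\ -a\sin\vartheta+b\cos\vartheta).$$
By Dvoretzky's theorem, $E$ contains $k$-dimensional subspaces that are $(1+1/k)$-Euclidean. On their orthonormal pairs, each function $\|t(a,b)\|$ concentrates about its median as $k\to\infty$ [20]. The rotation above preserves the invariant measure. A diagonal choice therefore gives an orthonormal basis $a,b$ of a Euclidean plane in $\widetilde E$ such that
$$\|t(a,b)\|=\|t((a,b)^\vartheta)\|\qquad(t\in\mathcal T).$$

Let $Y$ be the closure of $\{t(a,b):t\in\mathcal T\}$. The rule $t(a,b)\mapsto t((a,b)^\vartheta)$ defines a linear isometry $U\colon Y\to\widetilde E$. Both $Y$ and $\mathcal JY$ are closed linear subspaces. By Calvert's criterion [9], this implies that there is a norm-one projection $P$ onto $Y$.

The space $\widetilde E$ is reflexive and inherits the bounded approximation property. By Grothendieck's theorem [19, Theorem 1.e.15], there are finite-rank linear contractions $G$ with $Ga,Gb$ arbitrarily close to $a,b$. Since $\widetilde E^*=\widetilde{E^*}$, the finite-rank contraction $UPG$ is an ultraproduct of linear contractions on $E$. On the plane, it is arbitrarily close to rotation through $\vartheta$. This proves (3.11).

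For $T=I$ we have $x_n-Sx_n=f(S)x_1$, where $f(\zeta)=(1-\zeta)(1-\alpha+\alpha\zeta)^{n-1}$. Taking $\vartheta=n^{-1/2}$ gives
$$|f(e^{i\vartheta})|\ge2\sin(\vartheta/2)\Big(1-\frac1{4n}\Big)^{(n-1)/2}>\frac1{2\sqrt n}.$$
For $T=S$, replace $\alpha$ by $\alpha\beta$ and multiply $f$ by $\zeta^{n-1}$. ∎

REMARK 3.13. Let $E$ be the space of Theorem 3.11.

1. The uniform order $1/n$ in Theorem 3.8 is optimal. To see this at step $n$, take $T=I$ and $S=(1-1/n)I$.

2. The assumption that $C$ has interior cannot be dropped. On $u_bH$, the function $\Phi$ depends only on the Hilbert norm. So $E$ contains $\ell_2$ isometrically, and with it the example of [14].

3. The uniform length bound fails for variable parameters, and the uniform residual bound fails for general pairs $S,T$. Let $T,S$ be the norm-one projections onto the lines through nearby unit vectors $a,b$. By uniform smoothness, the norming functional of each vector takes a value at least $1-\sigma$ at the other, with $0<\sigma=o(\|a-b\|)$. Starting (1.2) at $a$, we get
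$$x_{n+1}=m_n\big(a+\alpha_n(b-a)+O(\sigma)\big),\qquad m_1=1,\quad m_{n+1}=m_n(1-O(\sigma)).$$
For about $1/\sigma$ steps, the residuals are therefore of order $\|a-b\|$. So are the steps themselves if $\alpha_n$ alternates between $1/3$ and $2/3$. The ratio $\|a-b\|/\sigma$ is unbounded.
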